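# Online Multi-task Learning with Few Shifts: The High-Probability Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In each of $n$ rounds, a decision maker assigns one of $N$ actions to every task in $[0,1]$, shifting between actions at most $m$ times along the interval. Lugosi, Papaspiliopoulos and Stoltz bounded the regret, with probability $1-e^{-L}$, by $O(\sqrt{nm\ln(Nn)}+\sqrt{nL})$. Later work on mirror descent yields $O(\sqrt{n\ln N}+\sqrt{nL})$. We show that the minimax order, capped at $n$, is
$$\sqrt{n\ln N}+\min\Big\{\sqrt{nL},\ (n^2L/m)^{1/3}\Big\}.$$
It is attained by a forecaster that inspects only $m+\lceil L\rceil$ tasks per round and whose cost per round is polynomial in $m$, $N$, $L$ and $\ln n$. We also determine the minimax order for every smaller number of inspections. Finally, for each $N$, we show that the minimax expected regret is asymptotically equal to that of a single task, uniformly in $m$.

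## 1 Introduction

When many prediction tasks are handled together, the decisions often cannot be taken separately. Lugosi, Papaspiliopoulos and Stoltz [LPS09] modeled this by a hard constraint on the simultaneous actions. Their main theorem concerns a continuum of ordered tasks, along which the action may shift at most $m$ times. It states that an exponentially weighted average forecaster has, with probability at least $1-\delta$, regret at most
$$\sqrt n\left(1+\sqrt{\frac{(m+1)\ln(N\sqrt n)}{2}}\right)+\sqrt{\frac n2\ln\frac1\delta}. \tag{1}$$
A discretized version has a comparable bound, at a cost per round that grows like $\sqrt n$.

As an example, think of an operator who sets one of $N$ speed limits at each point of a highway every day, and who may display at most $m$ changes of limit. The operator wants a guarantee that rarely fails, and can measure traffic conditions at only a few points. We ask how the best guarantee depends on the number of changes, the confidence level and the number of measurements.

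The first term of (1) can be reduced with known tools. After discretization, the problem is an instance of online combinatorial optimization. For this family the Component Hedge algorithm of Koolen, Warmuth and Kivinen [KWK10] is optimal in the worst case, while exponential weights are not [ABL14]. Component Hedge on a grid of about $m\sqrt n$ tasks, combined with the Hoeffding–Azuma inequality, gives
$$O\Big(\sqrt{n\ln N}+\sqrt{n\ln(1/\delta)}\Big). \tag{2}$$
This is the best bound we know how to derive from the literature, and we take it as our benchmark. It uses the losses of all tasks and solves, in each round, a convex program whose size grows polynomially with $n$. The optimal regularizers of [GSJ24] take time exponential in the dimension to compute, and they do not address the fluctuations caused by randomization.

We improve on (2) in three ways.

1. Its confidence term is not optimal. We find the optimal one, which *decreases* with $m$ once $m^2\ln(1/\delta)$ exceeds $n$.
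2. We reach the optimal regret with a number of observed tasks independent of $n$, and at a cost polylogarithmic in $n$. Our lower bounds match in all parameters, including the number of observed tasks.
3. We identify the exact leading constant of the minimax expected regret with that of a single task.

Several ingredients are borrowed. Our forecaster runs Component Hedge at a coarse scale. Below that scale it uses a tree of forecasters that treat their children as experts, as in algorithmic chaining [GG15, CGGG17] and counterfactual regret minimization [ZJBP07]. Trees gave logarithmic update times for exponential weights on an interval in [CAK17]. Estimating losses from random inspections comes from label-efficient prediction [CLS05]. The idea of accepting a small bias in exchange for concentration comes from dependent rounding [CVZ11], and our patching of two solutions on either side of a budget resembles that of [BBGS11].

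## 2 Setup and notation

Tasks are indexed by $g\in[0,1]$ and the action set is $\mathcal X=\{1,\dots,N\}$, with $N\ge2$. A *profile* is a right-continuous step function $I:[0,1]\to\mathcal X$. It has a *shift* at $g\in(0,1]$ if $I(g)\ne I(g-)$. Given $m\ge1$, the set $\mathcal A$ of legal profiles consists of those with at most $m$ shifts.

In round $t$, the opponent picks a measurable function $\psi_t:[0,1]\times\mathcal X\to[0,1]$. This choice may depend on all earlier rounds, but not on the forecaster's random draws in round $t$. The forecaster picks $I_t\in\mathcal A$. The losses and the regret are
$$\ell_t(I)=\int_0^1\psi_t\big(g,I(g)\big)\,dg,\qquad R_n=\sum_{t=1}^n\ell_t(I_t)-\inf_{I\in\mathcal A}\sum_{t=1}^n\ell_t(I).$$

After playing, the forecaster *inspects* at most $q\ge1$ tasks, which it may choose adaptively. Inspecting $g$ reveals the vector $\psi_t(g,\cdot)$, and there is no other feedback. We write $q=\infty$ for the full-information model of [LPS09], in which all of $\psi_t$ is revealed.

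Throughout, $0<\delta\le e^{-4}$ and
$$L=\ln\frac1\delta,\qquad \Phi=\min\Big\{\sqrt{nL},\ (n^2L/m)^{1/3}\Big\}.$$
Let $\mathcal R_n(m,N,q,\delta)$ be the infimum of the numbers $\beta$ such that some forecaster ensures $\mathbb P(R_n>\beta)\le\delta$ against every opponent. The forecaster may know all five parameters.

For a distribution $\mu$ on $\mathcal A$, we write $\ell_t(\mu)$ for the mean of $\ell_t$ under $\mu$. If the forecaster maintains distributions $\mu_t$, we denote by $\overline R_n$ the regret with $\ell_t(\mu_t)$ in place of $\ell_t(I_t)$. Costs count operations on real numbers, including $\exp$, $\ln$ and uniform random draws.

### Structure of the paper

Section 3 states the main result. Section 4 constructs distributions $\mu_t$ for which $\overline R_n$ is small, and Section 5 turns them into profiles whose losses fluctuate little. Section 6 proves the lower bounds. Section 7 deals with the leading constant.

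## 3 The minimax rate

**Theorem 1.** *Let*
$$\rho=\min\left\{n,\ \sqrt{n\ln N}+\sqrt{\frac{n(m\ln N+L)}{q}}+\Phi\right\}.$$
*There are universal constants $c_0,C_0>0$ such that, for all $n,m\ge1$, $N\ge2$, $q\in\{1,2,\dots,\infty\}$ and $\delta\le e^{-4}$,*
$$c_0\,\rho\ \le\ \mathcal R_n(m,N,q,\delta)\ \le\ C_0\,\rho .$$
*The upper bound is achieved by a forecaster that inspects at most $\min\{q,m+\lceil L\rceil\}$ tasks per round, at a cost per round polynomial in $m$, $N$, $L$ and $\ln n$. The lower bound holds against oblivious opponents.*

The table compares the guarantees available in the full-information model.

| Forecaster | Order of the regret | Tasks used per round | Cost per round |
|---|---|---|---|
| [LPS09] | $\sqrt{nm\ln(Nn)}+\sqrt{nL}$ | all | $\sqrt n\,\mathrm{poly}(m,N)$ |
| [KWK10] on a grid | $\sqrt{n\ln N}+\sqrt{nL}$ | all | $\mathrm{poly}(m,N,n)$ |
| Theorem 1 | $\sqrt{n\ln N}+\Phi$ | $m+\lceil L\rceil$ | $\mathrm{poly}(m,N,L,\ln n)$ |

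For instance, let $N=2$, $m=n$ and $\delta=e^{-\sqrt n}$. Then (1) is vacuous and (2) has order $n^{3/4}$, whereas the minimax order is $\sqrt n$. At fixed $\delta$ and for large $n$, order $m$ inspections per round are necessary and sufficient to match full information. The computational gain concerns the dependence on $n$: in $m$ and $N$, our polynomial has higher degree than that of [LPS09].

## 4 A tree of exponentially weighted averages

In this section $q$ is finite. We set
$$B=q\lceil m/q\rceil,\qquad T=nq,\qquad \Lambda=(m+1)\ln N+m\ln\frac{eB}{m}+L,\qquad \alpha=\sqrt{\Lambda/T}.$$
Note that $m\le B\le m+q$. We assume $\alpha<1$, since otherwise the bounds below exceed $n$ and hold for any forecaster. Let
$$h=\lceil\log_2(1/\alpha)\rceil,\qquad \eta_r=\alpha\,2^{r/2}\quad(0\le r<h).$$
For $r<h$ we have $2^r<1/\alpha$. Hence $\eta_r\le1$ and $\Lambda=T\alpha^2\le T2^{-r}$.

### 4.1 A recursive description of the constraint

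For $0\le r\le h$, cut $[0,1)$ into $B2^r$ equal intervals $[a,b)$, the *cells of level $r$*. Cells of level $0$ are called *blocks*. Let $\mathcal A_r$ be the set of legal profiles whose shifts are all endpoints of cells of level $r$.

For $I\in\mathcal A$, let $\pi_rI\in\mathcal A_r$ be the profile that agrees with $I$ at all these endpoints. Let $U_r(I)$ be the union of the cells $[a,b)$ of level $r$ such that $I$ has a shift in $(a,b]$. This is a union of at most $m$ cells, so
$$\mathrm{Leb}\big(U_r(I)\big)\le2^{-r},\qquad\text{and}\qquad \pi_rI=I\ \text{ outside }U_r(I). \tag{3}$$
There are at most $(eB2^r/m)^m$ unions of at most $m$ cells of level $r$, and $|\mathcal A_r|\le N^{m+1}(eB2^r/m)^m$. Both numbers are at most
$$e^{(r+1)(\Lambda-L)}. \tag{4}$$

We summarize a profile $J\in\mathcal A_h$ on a cell $D=[a,b)$ by the triple $\tau_D(J)=(J(a),J(b),c)$, where the *count* $c$ is its number of shifts in $(a,b]$. The possible triples, called *types*, are described recursively.

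* The types of level $h$ are the triples $(k,k',\mathbb I_{\{k\ne k'\}})$ with $k,k'\in\mathcal X$.
* At level $r<h$, a *split* of $(k,k',c)$, where $c\le m$, is a pair $(k,j,c_1)$, $(j,k',c_2)$ of types of level $r+1$ with $c_1+c_2=c$. The types of level $r$ are the triples that have a split.

A type of count $0$ has $k=k'$ and exactly one split. A type of count $c\ge1$ has at most $N(c+1)\le(2N)^c$ splits.

A *skeleton* is a sequence $(\tau_1,\dots,\tau_B)$ of types of level $0$, of total count at most $m$, in which the second action of each type is the first action of the next. The types of any $J\in\mathcal A_h$ on the blocks form a skeleton. Conversely, splitting a skeleton repeatedly down to level $h$ produces an element of $\mathcal A_h$.

### 4.2 The forecaster and its performance

**Inspections.** In round $t$, the forecaster inspects independent tasks $G_{t,1},\dots,G_{t,q}$, where $G_{t,i}$ is uniform on $[(i-1)/q,i/q)$. Since $q$ divides $B$, each block contains at most one of them. We write
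$$\hat\ell_t(I)=\sum_{i=1}^q\psi_t\big(G_{t,i},I(G_{t,i})\big),$$
which is an unbiased estimate of $q\,\ell_t(I)$.

**Inside the blocks.** For each cell $D$ of level $r<h$ and each type $\tau$ of that level, the forecaster keeps a distribution on the splits of $\tau$, initially uniform. Drawing splits recursively produces a random step function $I$ of type $\tau$ on $D$.

If $D$ contains an inspected task $G$ in round $t$, let $z_t^D(\tau)$ be the mean of $\psi_t(G,I(G))$ over this draw, using the distributions held at the start of the round. At level $h$ this is just $\psi_t(G,k)$, where $k$ is the first action of $\tau$. If $D$ contains no inspected task, let $z_t^D(\tau)=0$.

Let $D'$ and $D''$ be the halves of $D$. The split $(\tau',\tau'')$ is charged the loss
$$z_t^{D'}(\tau')+z_t^{D''}(\tau'').$$
This loss lies in $[0,1]$, because at most one term is nonzero. Its mean under the current distribution on the splits of $\tau$ is $z_t^D(\tau)$. That distribution is then updated by exponential weights with rate $\eta_r$.

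**Across the blocks.** Let $\mathcal K$ be the polytope of vectors $x=(x_1,\dots,x_B)$ of marginals of distributions on skeletons. With $H$ denoting Shannon entropy and blocks identified with their indices, put
$$\langle x,z_t\rangle=\sum_{b=1}^B\sum_\tau x_b(\tau)z_t^b(\tau),\qquad F_t(x)=\sum_{u<t}\langle x,z_u\rangle-\frac1\eta\sum_{b=1}^BH(x_b),$$
where $\eta=\sqrt{8(q\ln N+2\Lambda)/T}$. The forecaster computes $x_t\in\mathcal K$ with
$$F_t(x_t)\le\min_{\mathcal K}F_t+\frac1{\eta qn^2}.$$
The distribution $\mu_t$ is obtained by drawing a skeleton with marginals $x_t$ and then splitting it recursively. It is supported on $\mathcal A_h$, and $\hat\ell_t(\mu_t)=\langle x_t,z_t\rangle$.

**Proposition 2.** *With probability at least $1-\delta/2$,*
$$\overline R_n\le\sqrt{\frac{n\ln N}{2}}+34\sqrt{\frac{n\Lambda}{q}}.$$

**Proof.** We first bound the regret for the estimated losses, and then compare these with the true losses. For $J\in\mathcal A_h$, define
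$$Z_r(J)=\sum_{t=1}^n\ \sum_{D\text{ of level }r}z_t^D\big(\tau_D(J)\big),$$
so that $Z_h(J)=\sum_t\hat\ell_t(J)$.

*Step 1: the skeleton.* Let $x\in\mathcal K$, and let $c_b$ be the count of a type drawn from $x_b$. Then $\sum_b\mathbb E c_b\le m$. The second action of a type equals the first when the count is zero, so
$$H(x_b)\le\ln N+H(c_b)+\mathbb P(c_b\ge1)\ln N.$$
The entropy $H(c_b)$ is at most the cross-entropy with the geometric law of mean $m/B$, which equals $\ln(1+m/B)+\mathbb E c_b\,\ln(1+B/m)$. Therefore
$$\sum_bH(x_b)\le(B+m)\ln N+m\ln\frac{2eB}m\le q\ln N+2\Lambda .$$

Let $x_t^\circ$ be the exact minimizer of $F_t$. By Pinsker's inequality, $-H$ is $1$-strongly convex for the $\ell_1$ norm. Hence, for $x\in\mathcal K$,
$$F_t(x)\ge F_t(x_t^\circ)+\frac1{2\eta}\sum_b\|x_b-x^\circ_{t,b}\|_1^2 .$$
Moreover, $|\langle x-x_t^\circ,z_t\rangle|$ is at most half the sum of $\|x_b-x^\circ_{t,b}\|_1$ over the $q$ inspected blocks. These two facts give
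$$\min_{\mathcal K} F_{t+1}\ge\min_{\mathcal K} F_t+\langle x_t^\circ,z_t\rangle-\frac{\eta q}8\qquad\text{and}\qquad\langle x_t-x_t^\circ,z_t\rangle\le\frac1n .$$
Summing over $t$ and evaluating $F_{n+1}$ at the skeleton of $J$, we obtain
$$\sum_t\hat\ell_t(\mu_t)-Z_0(J)\le\frac{q\ln N+2\Lambda}{\eta}+\frac{\eta T}8+1\le q\sqrt{\frac{n\ln N}2}+2T\alpha. \tag{5}$$

*Step 2: the splits.* Over $u$ rounds with losses in $[0,1]$, exponential weights with rate $\eta'$ on $K$ experts have regret at most $(\ln K)/\eta'+\eta'u/8$; see [CBL06, Theorem 2.2]. We apply this to each pair $(D,\tau_D(J))$ of level $r$, over the rounds in which $D$ is inspected, comparing with the split used by $J$.

Cells of count $0$ contribute nothing, because their type has a single split. The other cells make up $U_r(J)$, and their counts sum to at most $m$. Let $\nu(U)$ be the total number of inspections falling in a set $U$. Since $m\ln(2N)\le\Lambda$,
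$$Z_r(J)-Z_{r+1}(J)\le\frac{\Lambda}{\eta_r}+\frac{\eta_r}8\,\nu\big(U_r(J)\big). \tag{6}$$

*Step 3: deviations.* Suppose that each $f_t:[0,1]\to[-1,1]$ is determined before the inspections of round $t$ and vanishes outside a set of measure at most $v$. For $\lambda\in(0,1]$ and $u>0$, with probability at least $1-e^{-u}$,
$$\sum_{t=1}^n\left(\sum_{i=1}^qf_t(G_{t,i})-q\int_0^1f_t\right)\le\lambda Tv+\frac u\lambda. \tag{7}$$
Indeed, $e^y\le1+y+y^2$ for $|y|\le1$, so the conditional moment generating function of the $t$-th term at $\lambda$ is at most $e^{\lambda^2qv}$. Markov's inequality then gives (7).

We apply (7) to four families of functions, using (3) and $\Lambda=T\alpha^2$.

(a) Take $f_t(g)=-\mathbb E_{I\sim\mu_t}\psi_t(g,I(g))$ and $(v,\lambda,u)=(1,\alpha,2\Lambda)$. This gives
$$\sum_t(q\ell_t-\hat\ell_t)(\mu_t)\le3T\alpha.$$

(b) For each $I\in\mathcal A_0$, take $f_t(g)=\psi_t(g,I(g))$ and the same parameters. This gives
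$$\sum_t(\hat\ell_t-q\ell_t)(I)\le3T\alpha.$$

(c) For each $r<h$ and $I\in\mathcal A_{r+1}$, take $f_t(g)=\psi_t(g,I(g))-\psi_t(g,\pi_rI(g))$ and $(v,\lambda,u)=(2^{-r},\eta_r,(r+2)\Lambda)$. This gives
$$\sum_t\Big((\hat\ell_t-q\ell_t)(I)-(\hat\ell_t-q\ell_t)(\pi_rI)\Big)\le(r+3)2^{-r/2}\,T\alpha.$$

(d) For each $r<h$ and each union $U$ of at most $m$ cells of level $r$, take $f_t=\mathbb I_U$ and $(v,\lambda,u)=(2^{-r},1,(r+2)\Lambda)$. This gives
$$\nu(U)\le2T2^{-r}+(r+2)\Lambda\le(r+4)T2^{-r}.$$

By (4), the probability that any of these inequalities fails is at most $2\delta^2+2\sum_{r\ge0}\delta^{r+2}\le\delta/2$.

*Step 4: summation.* Suppose they all hold. Let $I\in\mathcal A$ and $J=\pi_hI$. By (3), $q\sum_t(\ell_t(J)-\ell_t(I))\le T\alpha$. To this we add (a), (5), the bounds (6) combined with (d), and the bounds (b) and (c) along the chain $\pi_0J,\dots,\pi_hJ=J$. The result is
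$$q\sum_t\big(\ell_t(\mu_t)-\ell_t(I)\big)\le q\sqrt{\frac{n\ln N}2}+T\alpha\left(9+\sum_{r\ge0}\Big(\frac{9r}8+\frac92\Big)2^{-r/2}\right).$$
The series is less than $25$, and $T\alpha/q=\sqrt{n\Lambda/q}$. ∎

### 4.3 Complexity of the forecaster

An inspection affects only the $h+1$ cells that contain it. The values $z_t^D$ are computed from level $h$ upwards, and each cell has $O(N^3m^2)$ pairs formed by a type and a split. The updates thus cost $O(qhN^3m^2)$ per round, with $h=O(\ln(2nq))$. Cells that have never been inspected need not be stored. When a profile is drawn, cells of count $0$ need not be split, so at most $mh$ splits are drawn.

Skeletons are the source-to-sink paths of a layered graph of the kind used in [LPS09]. A vertex records an endpoint of a block, the action there, and the number of shifts so far. The graph has $O(BN^2m^2)$ edges, and $\mathcal K$ is a linear image of its polytope of unit flows.

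Finding $x_t$ is therefore a convex program with polynomially many variables and linear constraints. The ellipsoid method solves it to the required accuracy at a cost polynomial in $B,m,N,L$ and $\ln n$ [GLS88]. Decomposing the flow into paths gives an explicit distribution on $O(BN^2m^2)$ skeletons with marginals $x_t$.

## 5 Drawing a profile with small fluctuations

Drawing $I_t$ directly from $\mu_t$ can create fluctuations of order $\sqrt{nL}$. Independent draws on $s$ separate segments of $[0,1]$ would reduce them, but the resulting profile could have far more than $m$ shifts. The next lemma prevents this. On each segment it caps the number of shifts near its mean, without changing the law of the action in any task.

**Lemma 3.** *Let $I$ be a random right-continuous step function on $[a,b]$ with finitely supported law. Let $c$ be its number of shifts in $(a,b]$, and let $\bar c=\mathbb E c$. There is a random right-continuous step function $\tilde I$ on $[a,b)$ such that*

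1. *$\tilde I(g)$ has the law of $I(g)$ for every $g\in[a,b)$;*
2. *$\tilde I$ always has at most $\bar c+3$ shifts in $(a,b)$.*

**Proof.** We start with the classical decomposition of a law into two-point laws with the same mean, familiar from Skorokhod embedding. Write $p_i=\mathbb P(c=i)$ and $\kappa=\mathbb E(c-\bar c)_+=\mathbb E(\bar c-c)_+$.

With probability $\mathbb P(c=\bar c)$, let $\tilde I$ be a draw of $I$ conditioned on $c=\bar c$. The remaining probability is spread over the pairs of integers $i<\bar c<j$, the pair $(i,j)$ receiving mass $p_ip_j(j-i)/\kappa$. These masses sum to $\mathbb P(c\neq\bar c)$. Given such a pair, draw $I^-$ and $I^+$ from the law of $I$ conditioned on $c=i$ and on $c=j$, respectively, and put $d=j-i$.

Let $F(g)$ be the number of shifts of $I^+$ in $(a,g]$ minus that of $I^-$. This function is right-continuous, moves by steps of $\pm1$, and satisfies $F(a)=0$ and $F(b)=d$. Set $g_0=a$ and $g_d=b$. For $0<u<d$, let $g_u$ be the first point where $F=u$. Then $g_0<\dots<g_d$, and $I^+$ has exactly one more shift than $I^-$ in each $(g_{u-1},g_u]$.

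Draw $A\in\{\lfloor\bar c-i\rfloor,\lceil\bar c-i\rceil\}$ with mean $\bar c-i$. Arrange the $d$ pieces $[g_{u-1},g_u)$ in a cycle and select $A$ consecutive pieces, starting from a uniformly random one. Let $\tilde I=I^+$ on the selected pieces and $\tilde I=I^-$ on the others.

There are at most two points where $\tilde I$ passes from one of these functions to the other. Hence it has at most $i+A+2\le\bar c+3$ shifts.

Each piece is selected with probability $(\bar c-i)/d$. So at a fixed $g$, the law of $I(g)$ conditioned on $c=j>\bar c$ receives total weight
$$\sum_{i<\bar c}\frac{p_ip_j(j-i)}\kappa\cdot\frac{\bar c-i}{j-i}=p_j .$$
In the same way, the law conditioned on $c=i<\bar c$ receives weight $p_i$. Thus $\tilde I(g)$ has the law of $I(g)$. ∎

We now define the profile $I_t$ that is played. Let $s^*=(m^2L/n)^{1/3}$. If $s^*\le1$ or $s^*>m$, draw $I_t$ from $\mu_t$. Otherwise, fix a partition of $[0,1)$ into $s=\lfloor s^*\rfloor$ intervals, called *segments*, of length at most $2/s$, and proceed as follows.

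1. Apply Lemma 3 to the restriction of $\mu_t$ to the closure of each segment, independently across segments.
2. Concatenate the results into a profile $\tilde I_t$, with no shift at $1$.
3. While there are more than $m$ shifts, overwrite a shortest maximal interval of constancy with the action of one of its neighbors. Play the resulting profile $I_t\in\mathcal A$.

**Proposition 4.** *Let each $\mu_t$ be a finitely supported distribution on $\mathcal A$ determined by the earlier rounds. Then, with probability at least $1-\delta/2$, we have $R_n\le\overline R_n+6\Phi$.*

**Proof.** If $s^*\le1$, then $\Phi=\sqrt{nL}$ and the Hoeffding–Azuma inequality suffices. If $s^*>1$, then
$$\Phi=\frac{ns^*}m=\sqrt{\frac{nL}{s^*}}.$$
In particular the claim is trivial when $s^*>m$. So assume $1<s^*\le m$.

The mean counts of the segments sum to at most $m$. By Lemma 3, $\tilde I_t$ has at most $m+3s+(s-1)$ shifts. Each overwriting removes at least one shift and changes the profile on a set of measure at most $1/m$. Hence
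$$\ell_t(I_t)\le\ell_t(\tilde I_t)+4s/m .$$

Given the past and $\psi_t$, the loss $\ell_t(\tilde I_t)$ has mean $\ell_t(\mu_t)$. It is a sum of $s$ independent terms, each lying between $0$ and the length of its segment. The squared lengths sum to at most $2/s$. By the Hoeffding–Azuma inequality, with probability at least $1-\delta/2$,
$$R_n-\overline R_n\le\frac{4ns}m+\sqrt{\frac{n\ln(2/\delta)}s}.$$
Since $s^*/2\le s\le s^*$ and $\ln(2/\delta)\le2L$, this is at most $6\Phi$. ∎

Propositions 2 and 4 together give an explicit bound.

**Theorem 5.** *For every finite $q$, the forecaster above satisfies, with probability at least $1-\delta$,*
$$R_n\le\sqrt{\frac{n\ln N}2}+34\sqrt{\frac{n\Lambda}q}+6\min\Big\{\sqrt{nL},\ (n^2L/m)^{1/3}\Big\}.$$

**Proof of the upper bound in Theorem 1.** We always have $R_n\le n$. Since $m\ln(eB/m)\le B\le m+q$,
$$\frac\Lambda q\le1+\frac{4(m\ln N+L)}q .$$
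So Theorem 5 gives the stated order when $q\le m+\lceil L\rceil$. For larger $q$ we use only $m+\lceil L\rceil$ inspections, which makes the middle term $O(\sqrt{n\ln N})$.

For the implementation, take each segment to be a union of $\lfloor B/s\rfloor$ or $\lceil B/s\rceil$ blocks. This is possible because $s\le m\le B$. The count of a segment is then a function of the skeleton. The probabilities and conditional draws required by Lemma 3 are therefore available from the explicit list of skeletons in Section 4.3. The remaining operations involve $O(m)$ profiles with $O(m)$ shifts each. ∎

## 6 Lower bounds

Fix a forecaster and a number $\beta$ such that $\mathbb P(R_n>\beta)\le\delta$ for every fixed loss sequence. The same then holds for random sequences drawn independently of the forecaster. We show that $\beta$ is at least a constant multiple of each of the three terms of $\rho$, capped at $n$. This completes the proof of Theorem 1. Below, $\mathrm{kl}$ is the Kullback–Leibler divergence between Bernoulli laws.

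### 6.1 The number of actions

This is the usual argument for a single task. Let $k=\min\{n,\lfloor\log_2N\rfloor\}$ and $w=\lfloor n/k\rfloor$, and fix a surjection $v:\mathcal X\to\{-1,1\}^k$. The opponent plays $k$ phases of $w$ rounds, followed by zero losses. In phase $i$ it uses
$$\psi_t(g,x)=\frac{1+v_i(x)\varepsilon_t}2,$$
where the $\varepsilon_t$ are independent fair signs. If $S_i$ is the sum of the signs in phase $i$, then
$$R_n=\frac12\sum_{t\le kw}a_t\varepsilon_t+\frac12\sum_{i=1}^k|S_i|,$$
where $a_t\in[-1,1]$ is determined before $\varepsilon_t$ is seen.

Khintchine's inequality $\mathbb E|S_i|\ge\sqrt{w/2}$ gives $\mathbb ER_n\ge k\sqrt{w/8}$. The triangle inequality in $L^2$ gives $\mathbb ER_n^2\le k^2w$. By the Cauchy–Schwarz inequality,
$$\mathbb P\Big(R_n>\tfrac12\mathbb ER_n\Big)\ge\frac{(\mathbb ER_n)^2}{4\,\mathbb ER_n^2}\ge\frac1{32}>\delta .$$
Since $w\ge n/(2k)$, it follows that
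$$\beta\ge\frac{\sqrt{kn}}8\ge\frac18\min\left\{n,\sqrt{\frac{n\ln N}2}\right\}. \tag{8}$$

### 6.2 The number of inspections

Let $q$ be finite. We may assume $\beta\le n/32$, so that $\Delta=8\beta/n$ lies in $(0,1/4]$. Cut $[0,1]$ into $m$ equal regions. For $\theta\in\mathcal X^m$, let $I_\theta\in\mathcal A$ take the value $\theta_j$ on region $j$.

Subdivide each region into $K$ equal intervals. Under $\mathbb P_\theta$, the function $\psi_t(\cdot,x)$ is constant on each of these intervals. Its values are Bernoulli variables, independent across rounds, intervals and actions, with means
$$\tfrac12-\Delta\,\mathbb I_{\{x=I_\theta(g)\}}.$$
Under $\mathbb P_0$, all means equal $1/2$. Define
$$a_\theta=\frac1n\sum_{t=1}^n\mathrm{Leb}\{I_t=I_\theta\},\qquad E_\theta=\{a_\theta\ge3/4\}.$$

We first show that $E_\theta$ is likely under $\mathbb P_\theta$. We have
$$\sup_{I\in\mathcal A}\big|\ell_t(I)-\mathbb E_\theta\ell_t(I)\big|\le2(m+1)\max_{x}\,\sup_{g}\left|\int_0^g(\psi_t-\mathbb E_\theta\psi_t)(u,x)\,du\right| .$$
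By Kolmogorov's maximal inequality, the right-hand side tends to zero in probability as $K\to\infty$. Fix $K$ so large that, for every $\theta$, with probability at least $1-\delta$ it is at most $\Delta/16$ in all $n$ rounds. On this event,
$$R_n\ge n\Delta(1-a_\theta)-n\Delta/8,$$
which exceeds $\beta$ unless $E_\theta$ occurs. Hence $\mathbb P_\theta(E_\theta)\ge1-2\delta\ge0.96$.

Next, fix the plays and draw $\theta$ uniformly. Then $a_\theta$ is an average of $m$ independent variables in $[0,1]$, each with mean $1/N$. By the Chernoff–Hoeffding bound, $E_\theta$ has probability at most
$$e^{-m\,\mathrm{kl}(3/4,1/N)}\le N^{-m/6}.$$
Here we used $\mathrm{kl}(3/4,1/2)>0.13$ for $N=2$, and $\mathrm{kl}(3/4,1/N)\ge\frac34\ln N-0.57$ for $N\ge3$. Averaging over the plays under $\mathbb P_0$, we find a $\theta$ with $\mathbb P_0(E_\theta)\le N^{-m/6}\le0.9$.

For this $\theta$, write $p=\mathbb P_\theta(E_\theta)$ and $p_0=\mathbb P_0(E_\theta)$. Consider the laws of the forecaster's draws and observations under $\mathbb P_\theta$ and $\mathbb P_0$, and let $\mathcal J$ be the sum of the two Kullback–Leibler divergences between them. An inspection either repeats a known vector or reveals a fresh one whose two laws differ in a single coordinate. The chain rule gives
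$$\mathcal J\le nq\,\Delta\ln\frac{1+2\Delta}{1-2\Delta}\le8nq\Delta^2 .$$
The data-processing inequality and $L\ge4$ give
$$\mathcal J\ge(p-p_0)\ln\frac{p(1-p_0)}{(1-p)p_0}\ge0.06\Big(L-3.1+\frac m6\ln N\Big)\ge\frac{m\ln N+L}{100}.$$
Substituting the value of $\Delta$, we conclude that in all cases
$$\beta\ge\min\left\{\frac n{32},\ \frac1{227}\sqrt{\frac{n(m\ln N+L)}q}\right\}.$$

### 6.3 The confidence level

Here the forecaster may have full information. If $L<160$, then $\Phi\le13\sqrt n$ and (8) suffices. Assume $L\ge160$ and set
$$\gamma=\min\left\{1,\ \sqrt{\frac L{5n}},\ \Big(\frac L{5nm}\Big)^{1/3}\right\},\qquad K=\left\lfloor\frac L{5n\gamma^2}\right\rfloor\ge1 .$$
Since $2K\ge L/(5n\gamma^2)$, we have
$$16\le Kn\gamma^2\le L/5\qquad\text{and}\qquad 2K\ge m\gamma. \tag{9}$$

The opponent makes the two halves of $[0,1]$ compete for the shifts. On the left half, shifts are needed to cancel noise. On the right half, they are needed to follow a fixed pattern. Let $v(1)=1$ and $v(x)=-1$ for $x\ne1$.

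* The left half is cut into $2K$ equal intervals. On the $i$-th, $\psi_t(g,x)=(1+v(x)\varepsilon_{t,i})/2$, where the $\varepsilon_{t,i}$ are independent fair signs.
* The right half is cut into $m$ equal intervals. On the $j$-th, $\psi_t(g,x)=\mathbb I_{\{v(x)\ne(-1)^j\}}$.

Consider the two profiles that are constant on the left half, equal to $1$ and to $2$ respectively, and that alternate between actions $2$ and $1$ without loss on the right half. Both are legal, and their losses average to $1/4$ in each round. Hence
$$R_n\ge\sum_{t=1}^n(Y_t+W_t),\qquad Y_t=\frac1{8K}\sum_{i=1}^{2K}a_{t,i}\,\varepsilon_{t,i}.$$
Here $a_{t,i}\in[-1,1]$ is the average of $v(I_t)$ over the $i$-th left interval, and $W_t\ge0$ is the loss of $I_t$ on the right half.

We claim that in every round
$$\frac\gamma{8K}\sum_{i=1}^{2K}a_{t,i}^2+W_t\ge\frac\gamma8. \tag{10}$$
If $I_t$ has at most $K$ shifts in $(0,1/2)$, then $|a_{t,i}|=1$ for at least $K$ indices, and (10) holds. Otherwise $I_t$ has at most $m-K-1$ shifts in $(1/2,1)$. The midpoints of the right intervals delimit $m-1$ disjoint open intervals, and at least $K$ of these contain no shift. Each such interval costs $1/(4m)$. Thus $W_t\ge K/(4m)\ge\gamma/8$ by (9), and (10) holds again.

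Now define an auxiliary law $\mathbb Q$. The forecaster follows the same rule, but given the past and $I_t$, the signs $\varepsilon_{t,i}$ are independent with means $\gamma a_{t,i}$. Since $\mathrm{kl}((1+y)/2,1/2)\le y^2$, the chain rule gives
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le2Kn\gamma^2\le2L/5 .$$

Under $\mathbb Q$, given the past and $I_t$, the mean of $Y_t+W_t$ is the left-hand side of (10), and its variance is at most $1/(32K)$. Let $E=\{R_n>n\gamma/16\}$. By Chebyshev's inequality,
$$\mathbb Q(E)\ge1-\frac8{Kn\gamma^2}\ge\frac12 .$$
Data processing gives $\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\ge\mathbb Q(E)\ln(1/\mathbb P(E))-\ln2$, so
$$\ln\frac1{\mathbb P(E)}\le\frac{4L}5+2\ln2<L .$$
Therefore $\mathbb P(E)>\delta$, and $\beta\ge n\gamma/16\ge\min\{n,\Phi\}/36$. Theorem 1 is proved. ∎

## 7 The leading constant

We return to full information. Let $V_n(m,N)$ be the minimax value of $\mathbb ER_n$. Let $V_n(N)$ be the minimax expected regret for a single task with $N$ actions and losses in $[0,1]$. The forecaster in this section comes from a minimax argument, and we do not claim that it is efficient.

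**Theorem 6.** *For all $n,m\ge1$ and $N\ge2$,*
$$V_n(N)\le V_n(m,N)\le V_n(N)+2(nN\ln N)^{1/3}.$$

Since $V_n(N)\ge\sqrt{n/8}$, the ratio $V_n(m,N)/V_n(N)$ tends to $1$ for each fixed $N$, uniformly in $m$. The single-task asymptotics of [Cov65] and [ABG17] then give
$$V_n(m,2)\sim\sqrt{\frac n{2\pi}},\qquad V_n(m,3)\sim\sqrt{\frac{8n}{9\pi}} .$$
These constants are about $0.40$ and $0.53$, whereas the entropic bound $\sqrt{(n\ln N)/2}$ gives $0.59$ and $0.74$.

**Proof.** Losses that do not depend on $g$ reduce the game to a single task. This gives the first inequality.

For the second, restrict attention to the legal profiles that are constant on each of $M$ equal intervals. This costs at most $nm/M$. The losses now enter only through their averages $z_{t,j}\in[0,1]^N$ over the intervals $j=1,\dots,M$.

The forecaster chooses $\mu_t$ in a simplex, the outcomes lie in a compact set, and the loss is bilinear. By the duality theorem of [AABR09, Theorem 1], the best worst-case bound on $\overline R_n$ in such a game equals
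$$\sup\ \mathbb E\left[\sum_t\min_I\mathbb E_{t-1}\ell_t(I)-\min_I\sum_t\ell_t(I)\right].$$
The supremum is over laws of the outcome sequence, and $\mathbb E_{t-1}$ conditions on the past. The bracket is at most $\max_I\sum_t(\mathbb E_{t-1}\ell_t-\ell_t)(I)$. Dropping the constraint on $I$ bounds this by
$$\frac1M\sum_{j=1}^M\max_{k\in\mathcal X}\sum_t(\mathbb E_{t-1}z_{t,j}-z_{t,j})(k).$$

Define functions on $\mathbb R^N$ by
$$v_0(x)=\max_kx_k,\qquad v_{t+1}(x)=\max_{y\in[-1/2,1/2]^N}\frac{v_t(x+y)+v_t(x-y)}2 .$$
By induction, each $v_t$ is convex and satisfies $v_t(x+y)\le v_t(x)+\max_ky_k$.

Also $v_n(0)\le V_n(N)$. To see this, let a single-task opponent play $\frac12\mathbf 1-\varepsilon_ty_t$, where the $\varepsilon_t$ are fair signs and $y_t$ attains the maximum defining $v_{n-t+1}(\sum_{u<t}\varepsilon_uy_u)$. Every forecaster then has expected regret $v_n(0)$.

It remains to prove that every adapted sequence $z_t\in[0,1]^N$ satisfies
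$$\mathbb E\,v_0\Big(\sum_t(\mathbb E_{t-1}z_t-z_t)\Big)\le v_n(0)+2(nN\ln N)^{1/3}, \tag{11}$$
since we may then let $M\to\infty$. We smooth the value functions, a device used by Krylov for nonlinear central limit theorems [Kry20].

Let $Z$ be a standard Gaussian vector, let $\sigma>0$, and put $f_t(x)=\mathbb Ev_t(x+\sigma Z)$. The $f_t$ are smooth and convex, and
$$f_{t+1}(x)\ge\frac{f_t(x+y)+f_t(x-y)}2\qquad\text{whenever }\|y\|_\infty\le\tfrac12. \tag{12}$$
Placing two derivatives on the Gaussian density, and using $\mathbb E|Z_1^2-1|\le1$, we get
$$\big|\partial_y^3f_t(x)\big|=\sigma^{-2}\Big|\mathbb E\big[\partial_yv_t(x+\sigma Z)\big(\langle y,Z\rangle^2-\|y\|_2^2\big)\big]\Big|\le\frac{N\|y\|_\infty^3}{\sigma^2}.$$

Let $z\in[0,1]^N$ be random, let $y=z-\frac12\mathbf 1$, and let $Q$ be the Hessian form of $f_t$ at $x$. As $Q$ is positive semidefinite, $\mathbb EQ(z-\mathbb Ez)\le\mathbb EQ(y)$. Two Taylor expansions, the second applied to (12), yield
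$$\mathbb Ef_t(x+\mathbb Ez-z)\le f_t(x)+\frac12\mathbb EQ(y)+\frac N{6\sigma^2}\le f_{t+1}(x)+\frac{3N}{16\sigma^2}.$$

We apply this inequality conditionally, from the last round to the first. Jensen's inequality gives $v_0\le f_0$, and $f_n(0)\le v_n(0)+\sigma\sqrt{2\ln N}$. So the left-hand side of (11) is at most
$$v_n(0)+\sigma\sqrt{2\ln N}+\frac{3nN}{16\sigma^2}.$$
The choice $\sigma=(nN)^{1/3}(\ln N)^{-1/6}$ proves (11). ∎

When many shifts are allowed, the same constant governs the high-probability regret.

**Corollary 7.** *Fix $N$ and $\delta$. If $n\to\infty$ and $m/\sqrt n\to\infty$, then $\mathcal R_n(m,N,\infty,\delta)\sim V_n(N)$.*

**Proof.** With $M=mn$, the preceding proof provides finitely supported distributions $\mu_t$ such that $\overline R_n\le V_n(N)+O(n^{1/3})$ for every loss sequence. Proposition 4 adds $6\Phi=o(\sqrt n)$.

Conversely, run independent copies of the opponent attaining $v_n(0)$ on $m$ equal regions. The profile that uses the best action in each region is legal. So $R_n$ is the sum of a centered martingale of variance at most $n/(4m)$ and an average of $m$ independent variables, each with mean $v_n(0)$ and second moment at most $nN/4$. By Chebyshev's inequality,
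$$R_n>v_n(0)-2\sqrt{nN/m}$$
with probability at least $3/4$. Finally, the preceding proof shows that $v_n(0)\ge V_n(N)-2(nN\ln N)^{1/3}$. ∎
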